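# Fast rates and exact laws for Sobol indices by a multiscale pick freeze method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sobol indices share the variance of the output of a numerical model among its uncertain inputs. When the inputs are numerous, most indices are small, and the usual Monte Carlo designs may need of order $1/S^2$ model runs to detect an index of size $S$. We show that $1/S$ runs are enough, up to logarithmic factors. This holds simultaneously for all first-order indices, all interactions of bounded order and all Shapley effects of a bounded model, in any dimension and without any smoothness. The estimators are built on counts that are exactly binomial, so the confidence regions are computable and valid at every sample size. For one closed index we find the optimal cost, including its logarithmic factor. We also show that every convex hypothesis on Sobol indices has one of three optimal testing rates: $N^{-1/2}$, $(\log N)/N$ or $1/N$.

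## 1 Introduction

Simulation codes often depend on many uncertain quantities, and their users need to know which ones drive the result. When the inputs are modelled as independent random variables, the Hoeffding decomposition assigns a share of the output variance to each group of inputs. These shares are the *Sobol indices* [1]. They must be estimated from a limited number $N$ of runs of the code. The pick freeze scheme does this by correlating two runs that have some inputs in common.

Gamboa, Janon, Klein, Lagnoux and Prieur [2], following [3], developed statistical inference for this scheme. They proved a joint central limit theorem, built significance tests, and gave concentration and Berry–Esseen bounds. Their aim was to detect and rank influential inputs with certified errors. Two obstacles remain.

The first is the size of the indices. The first-order indices of $p$ inputs sum to at most one, so most of them are $O(1/p)$. Yet the asymptotic variance in [2] is at least one when the index vanishes. Detecting an index of size $S$ therefore takes of order $S^{-2}$ runs. The estimators of [4, 5] help when the input is also nearly free of interactions. Replicated designs [6] and rank statistics [7] avoid repeating the computation for each input, and double loop estimators are studied in [8, 9]. We shall see that none of these designs can approach the cost $S^{-1}$ uniformly over bounded models. The second obstacle is that the non-asymptotic bounds of [2] involve unknown moments.

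This paper removes both obstacles. If the output $Y$ satisfies $|Y|\le b$, one design of $N$ runs on average, drawn in advance, gives with probability at least $1-\alpha$

$$\max_{1\le i\le p}\Big|\sqrt{\widehat S_i}-\sqrt{S_i}\Big|\le\eta:=C\,\frac{b}{\sqrt{\operatorname{Var}Y}}\,\log^2N\,\sqrt{\frac{\log(2p/\alpha)}{N}}.\tag{1}$$

In particular $|\widehat S_i-S_i|\le2\eta\sqrt{S_i}+\eta^2$. Up to logarithms, this is the error $\sqrt{S_i/N}+1/N$ of a noisy *linear* regression, obtained for an arbitrary black box. The same holds for interactions and for Shapley effects [10], for which the algorithm of [11] spends $p+1$ runs per replication.

Several ingredients are borrowed.

- Spreading an effort over geometric scales is Levin's work investment strategy, see [12]. It was applied to testing the equality of many means in [13].
- Lee and Valiant [14] showed that adaptivity saves a logarithm in estimating a proportion of coins separated by a known gap. They also reduced such lower bounds to a single coin. For adaptivity in general nested expectations, see [15].
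- We use the envelope method for Bernoulli factories [16, 17] and randomized levels [18].
- Random grouping of inputs goes back to group screening [19]. Combining noise levels to isolate low-order terms appears in [20].

The new steps are a simulation of a squared mean at logarithmic cost, designs that run it for all indices at once, and a multiscale information inequality showing that the logarithm is necessary.

The rest of the text has four parts. Section 2 describes the model and the simulation of a squared mean. Section 3 gives the exact laws and the concentration inequalities. Section 4 proves the lower bounds, and Section 5 classifies significance tests. The study is theoretical: our constants are large and have not been optimized.

## 2 Multiscale pick freeze Monte Carlo method

### 2.1 Black box model and sensitivity indices

Let $Y=f(X)$, where $X=(X_1,\dots,X_p)$ has independent coordinates in arbitrary probability spaces, and let $0<V:=\operatorname{Var}Y<\infty$. Put $I_p=\{1,\dots,p\}$. The Hoeffding decomposition $f=\sum_{v\subset I_p}f_v$ has orthogonal terms and satisfies $\mathbb E(Y\mid X_w)=\sum_{v\subset w}f_v(X)$.

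For $v\ne\emptyset$, for a nonempty family $\mathcal A$ of nonempty subsets of $I_p$, and for $i\in I_p$, set

$$V_v=\mathbb E f_v(X)^2,\qquad V_{\mathcal A}=\sum_{v\in\mathcal A}V_v,\qquad \mathrm{Sh}_i=\sum_{v\ni i}\frac{V_v}{|v|}.$$

We write $\theta$ for any of these quantities and $S=\theta/V$ for the normalized index. Thus $S_v=V_v/V$, the closed index of $u$ is $S^u_{\mathrm{Cl}}=\sum_{\emptyset\ne v\subset u}S_v$, and $\mathrm{Sh}_i/V$ is the Shapley effect.

Möbius inversion gives integers $a_w$, summing to zero, such that

$$\sum_{v\in\mathcal A}f_v(X)=\sum_wa_w\,\mathbb E(Y\mid X_w).$$

Put $a(\mathcal A)=\sum_w|a_w|\ge2$. One has $a(\mathcal A)=2$ for a closed index, a total index, a difference of two nested closed indices, and $V$ itself.

A run that *freezes* $w$ keeps $X_i$ for $i\in w$ and uses fresh independent copies of the other inputs. Its output $Y^w$ satisfies

$$\mathbb E(Y^w\mid X)=\sum_{v\subset w}f_v(X).\tag{2}$$

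A *sequential design* chooses each evaluation point, and the time to stop, from the earlier outputs and a random seed. A design is *fixed* if its points and their number depend on the seed only. The *cost* is the largest expected number of runs over the models considered.

**Notation.** The letters $C,c$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

### 2.2 Monte Carlo simulation of a squared mean

By (2), $V_{\mathcal A}$ is the mean square of a conditional expectation that we can sample with noise. We would like to turn such samples into a coin whose success probability is that square. This cannot be done exactly, because the square vanishes at an interior point [21]. It becomes possible, and cheap, once a small known floor $\rho$ is added.

**Lemma 2.1.** *Let $0<\rho\le1/2$ and $\ell=\log(1/\rho)$. Let $\xi_1,\xi_2,\dots$ be i.i.d. signs with unknown mean $g\in[-1,1]$. One can produce a Bernoulli variable with parameter exactly $(g^2+\rho)/6$ in either of two ways:*

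1. *by reading a number of signs that is drawn in advance and has mean at most $C\ell^2$;*
2. *by reading the signs sequentially, with at most $C\ell$ of them on average, for every $g$.*

*Proof.* Set

$$J=\lceil\log_2(1/\rho)\rceil,\qquad\kappa=\frac{\rho}{2J},\qquad\lambda=\lceil32\log(2/\kappa)\rceil,\qquad m_j=2^j\lambda,\qquad t_j=2^{-j/2}.$$

Then $J,\lambda\le C\ell$ and $\lambda\ge16$. Let $y_j$ be the mean of the first $m_j$ signs, and let

$$U_j=\frac{m_jy_j^2-1}{m_j-1}$$

be the mean of their pairwise products. We have $\mathbb EU_j=g^2$, $\mathbb E(U_j\mid y_{j+1})=U_{j+1}$ and $-2/m_j\le U_j\le y_j^2$. The law of $y_j$ given $y_{j+1}$ is hypergeometric, so all conditional expectations below can be computed without knowing $g$.

**Envelopes.** Put $L_J=H_J=U_J+\rho$ and, for $0\le j<J$,

$$L_j=U_j\mathbf 1_{\{|y_j|>t_j\}}+j\kappa,\qquad H_j=U_j+\rho+\frac2{m_j}.$$

Since $U_j>0$ when $|y_j|>t_j$, we have $0\le L_j\le H_j\le2$. Also $L_0=0$. For $j<J$ we have $\rho\le2^{-j}$, so

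$$H_j-L_j\le y_j^2\mathbf 1_{\{|y_j|\le t_j\}}+\rho+\frac2{m_j}\le3\cdot2^{-j}.\tag{3}$$

We claim that, for $j<J$,

$$\mathbb E(L_j\mid y_{j+1})\le L_{j+1},\qquad\mathbb E(H_j\mid y_{j+1})\ge H_{j+1}.\tag{4}$$

The second inequality is immediate. For $j=J-1$, the first follows from $L_j\le U_j+2/m_j+\rho/2\le U_j+\rho$. For $j<J-1$, Hoeffding's inequality for sampling without replacement [22] gives

$$\mathbb P\big(|y_j-y_{j+1}|\ge t_j/4\,\big|\,y_{j+1}\big)\le2e^{-\lambda/32}\le\kappa.$$

If $|y_{j+1}|\le t_j/\sqrt2$, the event $|y_j|>t_j$ requires such a deviation. Hence $\mathbb E(L_j\mid y_{j+1})\le(j+1)\kappa=L_{j+1}$.

If $|y_{j+1}|>t_j/\sqrt2$, the event $U_j<0$ requires such a deviation, because it implies $|y_j|<t_j/\sqrt\lambda\le t_j/4$. Since $L_j\le U_j+\mathbf 1_{\{U_j<0\}}+j\kappa$, we again obtain (4).

**First procedure.** Let $D_j=L_{j+1}-\mathbb E(L_j\mid y_{j+1})$. By (3) and (4),

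$$0\le D_j\le\mathbb E(H_j-L_j\mid y_{j+1})\le3\cdot2^{-j},\qquad\sum_{j<J}\mathbb ED_j=g^2+\rho.$$

Draw $j\in\{0,\dots,J-1\}$ with probability $2^{-j-1}$, and return $0$ with the remaining probability. If $j$ is drawn, read $m_{j+1}$ signs and return $1$ with probability $2^jD_j/3$. The success probability is $(g^2+\rho)/6$, and the mean number of signs is $J\lambda$.

**Second procedure.** Put $L_{-1}=0$ and $H_{-1}=6$. At stage $j=0,\dots,J$, if we have not stopped, observe $y_j$. Then return $1$, return $0$, or continue, with probabilities proportional to

$$L_j-\mathbb E(L_{j-1}\mid y_j),\qquad\mathbb E(H_{j-1}\mid y_j)-H_j,\qquad H_j-L_j.$$

These numbers are nonnegative and sum to $\Gamma_j=\mathbb E(H_{j-1}-L_{j-1}\mid y_j)$.

By induction, the probability of continuing beyond stage $j$, given $y_j$, is $(H_j-L_j)/6$. Indeed, reaching stage $j$ is conditionally independent of $y_j$ given $y_{j-1}$, so its probability given $y_j$ is $\Gamma_j/6$. The procedure stops by stage $J$, and the success probabilities telescope to $\mathbb EL_J/6=(g^2+\rho)/6$.

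By (3), the mean number of signs is at most

$$m_0+\sum_{j<J}m_j\mathbb E(H_j-L_j)\le3\lambda+2J+\sum_{j<J}m_j\mathbb E\big(y_j^2\mathbf 1_{\{|y_j|\le t_j\}}\big).$$

If $|g|\le2t_j$, the last summand is at most $m_jg^2+1$. The numbers $m_jg^2$ concerned are geometric and at most $4\lambda$, so they sum to at most $8\lambda$. If $|g|>2t_j$, the summand is at most $\lambda\,\mathbb P(|y_j-g|>t_j)\le2\lambda e^{-\lambda/2}\le1$. The total is at most $11\lambda+3J$. ∎

## 3 Exact laws and concentration inequalities

### 3.1 Main results

**Theorem 3.1.** *Assume $|Y|\le b$. Let $n\ge1$, $0<\rho\le1/2$ and $\ell=\log(1/\rho)$. In each case below, a single design provides, for every listed $\theta$, a count*

$$B_\theta\sim\mathrm{Bin}\left(n,\ \frac16\Big(\frac{\widetilde\theta}{a^2b^2}+\rho\Big)\right),\qquad\text{where }|\widetilde\theta-\theta|\le\rho^2V.$$

1. **One index $\theta=V_{\mathcal A}$.** *Here $a=a(\mathcal A)$ and $\widetilde\theta=\theta$. The cost is at most $Cn\ell$ with a sequential design, and at most $Cn\ell^2$ with a fixed design.*
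2. **All $\theta=V_u$ with $1\le|u|\le k$.** *Here $a=2^{k+2}$. The design is fixed and has cost at most $(Ck)^{2k}\,n\,\ell^{2k+2}$.*
3. **All $\theta=\mathrm{Sh}_i$.** *Here $a=2$. The design is fixed and has cost at most $Cn\ell^3$.*

None of these costs depends on $p$. The counts for different indices may be dependent.

We now take $n\ge2$ and $\rho=1/n$. We apply Theorem 3.1 to the $K$ indices of one of the three cases, and also to $V$ using the fixed design of case 1. If $Y$ is unbounded, we first clip it to $[-b,b]$. Define

$$\widehat\theta=\frac{a^2b^2}{n}(6B_\theta-1)_+,\qquad\widehat S=\min\big(1,\widehat\theta/\widehat V\big),$$

with $a=2$ in the formula for $\widehat V$, and $\widehat S=0$ if $\widehat V=0$.

**Theorem 3.2.** *Let $Y$ be square integrable, $b>0$ and $0<\alpha<1$. Put*

$$e_n=5ab\sqrt{\frac{\log(2(K+1)/\alpha)}n}+\big\|(|Y|-b)_+\big\|_2.$$

*With probability at least $1-\alpha$, simultaneously for the $K$ indices,*

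$$\Big|\sqrt{\widehat\theta}-\sqrt\theta\Big|\le e_n,\qquad\Big|\sqrt{\widehat V}-\sqrt V\Big|\le e_n,\qquad\Big|\sqrt{\widehat S}-\sqrt S\Big|\le\frac{4e_n}{\sqrt V}.$$

### 3.2 Some particular cases

1. Take $k=1$ and $n$ of order $N/\log^4N$. This gives (1). For the Shapley effects, (1) holds with $\log^{3/2}N$ in place of $\log^2N$.

2. If $|Y|\le b$, then $e_n$ is known. The first two inequalities of Theorem 3.2 give a computable joint confidence region for all the ratios $\theta/V$. One may also use Clopper–Pearson intervals for the counts.

3. On the event (1), two inputs are ranked correctly as soon as $|\sqrt{S_i}-\sqrt{S_j}|>2\eta$. Since $\sum_iS_i\le1$, we also have $\sum_i|\widehat S_i-S_i|\le2\eta\sqrt p+p\eta^2$. When $b^2/V$ is bounded, $p$ indices of size $1/p$ are thus resolved with $p$ runs, up to logarithms. An error of order $N^{-1/2}$ would require $p^2$ runs, and $p^3$ if the scheme is repeated for each input.

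4. If $\mathbb E\exp(Y^2/\sigma^2)\le2$, choose $b^2=\sigma^2\log n$. The clipping term is at most $\sigma\sqrt{2/n}$, so a sub-Gaussian output costs one more logarithm. If $\mathbb E|Y|^m\le1$ with $m>2$, the choice $b=n^{1/m}$ gives $e_n^2$ of order $n^{-1+2/m}$, up to the logarithmic factor. This improves on $n^{-1/2}$ when $m>4$.

5. The Cramér–von Mises index [23] averages the variance components of $\mathbf 1_{\{Y\le T\}}$ over an independent copy $T$ of $Y$. Draw a new $T$ in each trial of the proof below. For a continuous output law the normalizing constant is $1/6$. So (1) holds for these indices with $b/\sqrt V$ replaced by an absolute constant, under no moment assumption.

### 3.3 Proof of Theorem 3.1

We perform $n$ independent *trials*. A trial draws a *base*, which is a point $X$, together with a number $q$ in case 3. It then performs *probes*, which are i.i.d. given the base. A probe is a batch of runs that returns a number $R_\theta\in[-1,1]$ for every $\theta$. We shall arrange that

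$$g_\theta:=\mathbb E(R_\theta\mid\text{base})\quad\text{satisfies}\quad\mathbb Eg_\theta^2=\frac{\widetilde\theta}{a^2b^2}.\tag{5}$$

Replace each $R_\theta$ by a random sign with mean $R_\theta$, and apply Lemma 2.1 conditionally on the base. For a fixed design, use the first procedure with the same random level for all $\theta$. The trial succeeds for $\theta$ with probability $(\mathbb Eg_\theta^2+\rho)/6$. The number $B_\theta$ of successes then has the stated law. It remains to construct the probes.

**Proof of case 1.** Draw $w$ with probability $|a_w|/a$ and set $R=\operatorname{sign}(a_w)Y^w/b$. By (2), $g=\sum_{v\in\mathcal A}f_v(X)/(ab)$. So (5) holds with $\widetilde\theta=\theta$, and a probe uses one run.

**Proof of case 2.** We group the inputs at random and extrapolate to infinitely many groups.

Put $d=\lceil\log_2(1/\rho)\rceil$ and $\bar q=1/(2k^2)$. Let $q_0,\dots,q_d$ be the extremal points of the Chebyshev polynomial of degree $d$ rescaled to $[\bar q/(4d^2),\bar q]$. Let $\mu_l$ be the value at $0$ of the $l$-th Lagrange polynomial for these nodes. Then

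$$\sum_l\mu_l=1,\qquad\sum_l\mu_lq_l^m=0\quad(1\le m\le d).\tag{6}$$

Since $0$ lies outside the interval, the $\mu_l$ alternate in sign. So $\|\mu\|_1$ is the absolute value at $0$ of the rescaled Chebyshev polynomial:

$$\|\mu\|_1=\cosh\Big(d\log\frac{2d+1}{2d-1}\Big)\le\cosh(\log3)<2.$$

A probe draws $l$ with probability $|\mu_l|/\|\mu\|_1$ and sets $q=q_l$ and $r=\lfloor1/q\rfloor$. Each input $i$ independently receives a colour $c(i)$. Each of the colours $1,\dots,r$ has probability $q$, and the colour $0$ takes the remaining probability.

For every $T\subset\{1,\dots,r\}$ with $|T|\le k$, make one run $Y(T)$ that freezes the inputs whose colour is in $T$. This takes at most $(r+1)^k\le(9k^2d^2)^k$ runs.

Say that $u$ is *separated* if its elements have distinct nonzero colours. For $|u|\le k$ this has probability

$$\pi_u(q)=\prod_{j=0}^{|u|-1}(r-j)q\ge1-k^2q\ge\frac12.$$

Set $R_u=0$ if $u$ is not separated. Otherwise set

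$$R_u=\frac{\operatorname{sign}(\mu_l)\|\mu\|_1}{ab\,\pi_u(q)}\sum_{T\subset c(u)}(-1)^{|u|-|T|}\,Y(T).$$

Since $a=2^{k+2}$, we have $|R_u|\le1$. By (2) and Möbius inversion, the conditional mean of the alternating sum, given $X$, $l$ and the colours, is $\sum_{v:\,c(v)=c(u)}f_v(X)$.

Given $l$ and the colours of a separated set $u$, the event $c(v)=c(u)$ has probability $\nu(u,v)\,q^{|v\setminus u|}$. Here $\nu(u,v)$ counts the maps from $v\setminus u$ to $c(u)$ whose image contains $c(u\setminus v)$. This number depends neither on $q$ nor on the particular colours. It is at most $k^{|v\setminus u|}$, and for $v\subset u$ it equals $\mathbf 1_{\{v=u\}}$. Therefore

$$ab\,g_u=f_u(X)+\sum_{v\not\subset u}\epsilon_{uv}f_v(X),\qquad\epsilon_{uv}=\nu(u,v)\sum_l\mu_lq_l^{|v\setminus u|}.$$

By (6), $\epsilon_{uv}=0$ when $1\le|v\setminus u|\le d$. In the remaining cases $|\epsilon_{uv}|\le2(k\bar q)^{d+1}\le2^{-d}\le\rho$. Orthogonality gives (5) with $V_u\le\widetilde\theta\le V_u+\rho^2V$. Multiplying the size of a probe by $Cn\ell^2$ gives the cost.

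**Proof of case 3.** We use a form of the integral representation of the Shapley value [24]. The base consists of $X$ and $q=\min(Q,1-\rho^2/2)$, where $Q$ has density $2x$ on $(0,1)$ and is independent of $X$. Put $r=\lceil1/\min(q,1-q)\rceil$.

A probe gives the inputs independent uniform positions $\varphi_i$ on the circle $\mathbb R/\mathbb Z$. It makes $r$ runs, and run $j$ freezes the inputs with $\varphi_i\in j/r+[0,q)$.

For each $i$, at least one run freezes $i$ and at least one does not. Let $Y_i^+$ and $Y_i^-$ be the outputs of the first run of each kind, and set $R_i=(Y_i^+-Y_i^-)/(2b)$. Given $q$, the choice of these runs depends on $\varphi_i$ only. In each of them, the other inputs are therefore frozen independently with probability $q$. By (2),

$$2b\,g_i=\sum_{v\ni i}q^{|v|-1}f_v(X),\qquad\text{so}\qquad\widetilde\theta=\sum_{v\ni i}V_v\,\mathbb Eq^{2|v|-2}.$$

Now $\mathbb EQ^{2|v|-2}=1/|v|$ and $\mathbb P(q\ne Q)\le\rho^2$. Hence $|\widetilde\theta-\mathrm{Sh}_i|\le\rho^2V$. Finally $\mathbb Er\le C\ell$, and the number of probes is independent of $q$. ∎

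### 3.4 Proof of Theorem 3.2

Assume first that $|Y|\le b$, and let $z=\log(2(K+1)/\alpha)\ge1$. The Kullback divergence between Bernoulli laws with parameters $x$ and $\pi$ is at least $(\sqrt x-\sqrt\pi)^2$. For $B\sim\mathrm{Bin}(n,\pi)$, Chernoff's bound therefore gives

$$\mathbb P\Big(\big|\sqrt{B/n}-\sqrt\pi\big|>\sqrt{z/n}\Big)\le2e^{-z}.$$

For $B=B_\theta$ we have $|6B/n-\widehat\theta/(ab)^2|\le1/n$ and $|6\pi-\theta/(ab)^2|\le2/n$. A union bound shows that, with probability at least $1-\alpha$,

$$\Big|\sqrt{\widehat\theta}-\sqrt\theta\Big|\le ab\,\frac{\sqrt{6z}+1+\sqrt2}{\sqrt n}\le5ab\sqrt{\frac zn}$$

for the $K$ indices and for $V$.

In general, $\sqrt\theta$ is a seminorm of $f$ dominated by the $L^2$ norm. Clipping therefore changes it by at most $\|(|Y|-b)_+\|_2$. This proves the first two inequalities.

The third is trivial if $e_n\ge\sqrt V/4$. Otherwise $\widehat V^{1/2}\ge3\sqrt V/4$, and since $\theta\le V$ its left side is at most $2e_n/\widehat V^{1/2}$. ∎

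## 4 Minimax lower bounds

From now on $p\ge2$ and the inputs are uniform on $[0,1]$. For $b\ge1$, let $\mathcal F_b$ be the class of models with $|f|\le b$ and $V\ge1$.

### 4.1 Main results

Fix $\emptyset\ne u\subsetneq I_p$. Let $N^*(s,\varepsilon)$ be the infimum of the costs of procedures such that

$$\mathbb P\big(|\widehat S-S^u_{\mathrm{Cl}}|\le\varepsilon s\big)\ge0.9\quad\text{for all }f\in\mathcal F_b\text{ with }S^u_{\mathrm{Cl}}\le s.$$

**Theorem 4.1.** *For $0<s\le10^{-3}$ and $0<\varepsilon\le1/5$, up to constants depending only on $b$,*

$$N^*(s,\varepsilon)\asymp\frac{\log(1/s)}{s\,\varepsilon^2}\ \text{ for sequential designs},\qquad N^*(s,\varepsilon)\asymp\frac{\log^2(1/s)}{s\,\varepsilon^2}\ \text{ for fixed designs}.$$

The lower bounds allow arbitrary evaluation points. The next statement shows that several scales of replication are needed.

**Proposition 4.2.** *Consider a fixed design with at most $N$ runs, and let $1\le M\le N$. No test with both errors at most $0.1$ on $\mathcal F_b$ distinguishes $S_1=0$ from*

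1. *$S_1\ge c/\sqrt{MN}$, if no value of $X_1$ is used more than $M$ times;*
2. *$S_1\ge cM/N$, if at most $N/M$ values of $X_1$ are used.*

For fixed $p$, the designs of [2–7] have bounded $M$, so their resolution is at best $N^{-1/2}$. A double loop with inner sample size $M$ falls under both items. Its resolution is at best $N^{-2/3}$, whatever $M$.

**Remark 4.3.** Theorem 4.1 shows that the power of $N$ in (1) is optimal and that some logarithm is unavoidable. We do not know the best power of the logarithm in cases 2 and 3 of Theorem 3.1.

### 4.2 Reduction to a population of coins

In the *coin experiment* with prior $\Pi$ on $[0,1]$, finitely many coins receive independent biases $\Delta\sim\Pi$. Given its bias, a coin produces i.i.d. signs with mean $\Delta$. The statistician chooses which coin to flip at each step.

**Lemma 4.4.** *Let $\emptyset\ne u\subsetneq w\subset I_p$. For every prior $\Pi$ and integer $G\ge1$ there is a random model with $|f|=1$ and $V=1$ such that:*

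1. *$S_u=S^u_{\mathrm{Cl}}\to\int\Delta^2\,d\Pi$ in probability as $G\to\infty$. If $\Pi=\delta_0$, then $S_w=1$.*
2. *Any design with at most $N\le G$ runs can be simulated with at most $N$ flips, up to total variation $pN^2/G$. The simulation does not depend on $\Pi$. For a fixed design, the numbers of flips are chosen in advance.*

*Proof.* Cut $[0,1]$ into $2G$ equal intervals. For each $i\in w$, take an independent uniform bijection from the intervals to $\{1,\dots,G\}\times\{-1,1\}$. It assigns to $x_i$ a label $c_i$ and a sign $\sigma_i$. Write $c_v=(c_i)_{i\in v}$ and $\sigma_v=\prod_{i\in v}\sigma_i$.

Draw independent $\Delta(c_u)\sim\Pi$. Given these, draw independent Bernoulli variables $\zeta(c_w)$ with parameters $\Delta(c_u)$, and independent fair signs $\xi(c_w)$. Define

$$f(x)=\sigma_u\Big[\zeta(c_w)+\big(1-\zeta(c_w)\big)\,\sigma_{w\setminus u}\,\xi(c_w)\Big].$$

For a given model and uniform $X$, the signs $\sigma_i$ are fair, independent, and independent of the labels. So $\mathbb E(Y\mid X_u)=\sigma_u\bar\zeta(c_u)$, where the bar averages over $c_{w\setminus u}$. This function is centered in each coordinate of $u$. Hence $\mathbb EY=0$, and $S_u=S^u_{\mathrm{Cl}}$ is the average of $\bar\zeta(c_u)^2$. The law of large numbers gives the limit. If $\Pi=\delta_0$, then $f=\sigma_w\xi(c_w)=f_w$.

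For the simulation, attach independent fair signs to the intervals, and one coin to each grid box of $x_u$. Answer a run in a new grid box of $x_w$ by $\sigma_u$ times a new flip of the corresponding coin. In a box already visited, repeat the earlier answer.

In the true experiment, reveal each label when its interval is first visited. As long as no two visited intervals of the same coordinate share a label, the two experiments can be coupled to coincide. Each of at most $pN$ new intervals repeats a label with probability at most $N/(2G-N)\le N/G$. ∎

### 4.3 A multiscale information inequality

We spread a total variance $s$ evenly over many scales. For $0<s\le e^{-7}$ and $1\le j\le J$, put

$$J=\Big\lfloor\frac{\log(1/s)}7\Big\rfloor,\qquad\gamma=\frac sJ,\qquad\beta_j=8^{-j},\qquad\Delta_j=\tanh\beta_j,\qquad\omega_j=\frac\gamma{\Delta_j^2}.$$

The sum $\Omega=\sum_j\omega_j$ is at most $2\gamma\,64^J$. Since $s\le e^{-7J}$, this gives

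$$\Omega\,J^2e^J\le1,\qquad\Omega\le1/4.\tag{7}$$

For $0\le t\le1$, let $\Pi_t=(1-t\Omega)\delta_0+t\sum_j\omega_j\delta_{\Delta_j}$, so that $\int\Delta^2\,d\Pi_t=ts$. Let $P_t$ be the law of the seed and the observations in the coin experiment with prior $\Pi_t$.

**Lemma 4.5.** *For any strategy with at most $N$ flips,*

$$\mathrm{KL}(P_t\,\|\,P_1)\le C(1-t)^2\,\frac{sN}J.$$

*If the numbers of flips are chosen in advance, $J$ can be replaced by $J^2$.*

*Proof.* After flips $\xi_1,\dots,\xi_m$ of one coin, set

$$\Lambda_j=\prod_{i\le m}(1+\Delta_j\xi_i),\qquad W=\sum_j\omega_j(\Lambda_j-1)\ge-\frac14.$$

Let $h(x)=\min(x^2,|x|)$. Note that $h(x+y)\le4x^2+2|y|$.

**1. Reduction to one coin.** Let $\tau_c$ be the number of flips of coin $c$, and $W_c$ the final value of $W$ for that coin. Then $dP_t/dP_0=\prod_c(1+tW_c)$.

Let $P^c$ be the law under which coin $c$ is fair and the other coins follow $\Pi_t$. Then $dP_t/dP^c=1+tW_c\ge3/4$. Given the seed and the flip sequences of the other coins, $\tau_c$ is a bounded stopping time for coin $c$. Hence $\mathbb E^cW_c=0$.

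Put $x_c=(1-t)W_c/(1+tW_c)\ge-1/3$. It has mean zero under $P_t$, so

$$\mathrm{KL}(P_t\,\|\,P_1)=\sum_c\mathbb E^c\Big[(1+tW_c)\big(x_c-\log(1+x_c)\big)\Big].$$

For $x\ge-1/3$ we have $x-\log(1+x)\le h(x)$. The bracket is therefore at most

$$\min\Big(\frac{(1-t)^2W_c^2}{1+tW_c},\ (1-t)|W_c|\Big)\le2(1-t)^2h(W_c).$$

For the last inequality, use the first term alone if $t\ge1/2$, and both terms otherwise.

Moreover $\sum_c\mathbb E^c\tau_c\le4N/3$. So it suffices to prove, for one fair coin and a bounded stopping time $\tau$,

$$\mathbb Eh(W)\le C\gamma\,\mathbb E\tau,\qquad\text{and}\qquad\mathbb Eh(W)\le\frac{C\gamma m}J\ \text{ if }\tau=m\text{ is constant}.\tag{8}$$

**2. Stopping times.** Write $W=W'+W''$, with

$$W'=\sum_j\omega_j(\Lambda_j\wedge4-1),\qquad W''=\sum_j\omega_j(\Lambda_j-4)_+.$$

We have $(x\wedge4-1)^2\le9(\sqrt x-1)^2\le9(x-1-\log x)$. Wald's identity gives

$$\mathbb E(\Lambda_j-1-\log\Lambda_j)=-\tfrac12\log(1-\Delta_j^2)\,\mathbb E\tau\le\Delta_j^2\,\mathbb E\tau.$$

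By Cauchy–Schwarz and (7), $\mathbb EW'^2\le9\Omega J\gamma\,\mathbb E\tau\le9\gamma\,\mathbb E\tau$.

For $W''$, let $\psi(x)$ equal $0$ on $[0,2]$, $(x-2)^2/4$ on $[2,4]$, and $x-3$ on $[4,\infty)$. Then $W''\le\Psi:=\sum_j\omega_j\psi(\Lambda_j)$, and $\Psi=0$ before the first flip.

One flip multiplies $\Lambda_j$ by $1\pm\Delta_j$, where $\Delta_j\le1/8$. The conditional mean increment of $\psi(\Lambda_j)$ is at most $\Lambda_j^2\Delta_j^2/4$. It vanishes unless $16/9<\Lambda_j<32/7$. Call the scale $j$ *active* in that case. An active scale adds at most $6\gamma$ to the mean increment of $\Psi$.

*At most two scales are active at any time.* To see this, write

$$F_j:=\frac{\log\Lambda_j}{\beta_j}=\sum_{i\le m}\xi_i-m\chi_j,\qquad\chi_j=\frac{\log\cosh\beta_j}{\beta_j}\in\Big[\frac{\beta_j}4,\frac{\beta_j}2\Big].$$

Suppose that $i<j<l$ are active. Then $\chi_i\ge2\chi_j$ and $F_i>0$, so

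$$F_l-F_j\le m\chi_j\le m(\chi_i-\chi_j)=F_j-F_i<F_j.$$

Thus $\log\Lambda_l<2(\beta_l/\beta_j)\log\Lambda_j\le\frac14\log(32/7)<\log(16/9)$. This contradicts the activity of $l$.

Optional stopping now gives $\mathbb EW''\le12\gamma\,\mathbb E\tau$. The first part of (8) follows.

**3. Constant times.** This time let $W''$ collect the terms $\omega_j(\Lambda_j-1)$ with $m\Delta_j^2\ge J$, and $W'$ the others. The weights in $W''$ are at most $\gamma m/J$, and successive weights differ by a factor at least $2$. Since $\mathbb E|\Lambda_j-1|\le2$, we get $\mathbb E|W''|\le4\gamma m/J$.

For the terms of $W'$, we have $\mathbb E(\Lambda_j-1)^2=(1+\Delta_j^2)^m-1\le m\Delta_j^2e^J$. By Cauchy–Schwarz and (7), $\mathbb EW'^2\le\Omega Je^J\gamma m\le\gamma m/J$. This proves the second part of (8). ∎

### 4.4 Proofs of Theorem 4.1 and Proposition 4.2

**Upper bounds.** Use case 1 of Theorem 3.1 with $a=2$ and $\rho=s$. As $\theta\le sb^2$, the statistic $4b^2(6B_\theta/n-s)$ is unbiased for $\theta$, with variance at most $Cb^4s/n$. Estimate $V$ by the sample variance of $n$ further runs.

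Take $n=\lceil Cb^4/(s\varepsilon^2)\rceil$. By Chebyshev's inequality, with probability at least $0.9$ the two errors are at most $\varepsilon s/4$ and $\varepsilon/4$. Since $V\ge1$, the ratio is then within $\varepsilon s$ of $S^u_{\mathrm{Cl}}$.

**Lower bounds.** Stop a design of cost $N$ before it exceeds $100N$ runs. By Markov's inequality, this changes its result with probability at most $0.01$.

Apply Lemmas 4.4 and 4.5 with $s/2$ in place of $s$, for $t=1-5\varepsilon$ and for $t=1$. The two limiting indices are at most $s/2$ and differ by $5\varepsilon s/2$. Comparing $\widehat S$ with their midpoint gives a test between $P_{1-5\varepsilon}$ and $P_1$ whose errors are at most $0.11+o(1)$ as $G\to\infty$.

By Pinsker's inequality, the divergence is at least $1$ for large $G$. Hence $N\ge cJ/(s\varepsilon^2)$, and $N\ge cJ^2/(s\varepsilon^2)$ for a fixed design. ∎

**Proof of Proposition 4.2.** Use Lemma 4.4 with $u=\{1\}$, and the prior $\delta_0$ for the null hypothesis. As $G\to\infty$, distinct values of $x_1$ in the design lie in distinct intervals with probability tending to one.

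For item 1, take $\Pi=\delta_\Delta$ with $\Delta^2=2c/\sqrt{MN}$. In the simulation, the $m\le M$ new answers in one interval are i.i.d. with mean $\sigma\Delta$, given an unobserved fair sign $\sigma$. Their $\chi^2$ divergence from fair signs is at most $\cosh(m\Delta^2)-1\le m^2\Delta^4$. Summing over the intervals bounds the Kullback divergence by $MN\Delta^4=4c^2$.

For item 2, take $\Pi=(1-s)\delta_0+s\delta_1$ with $s=2cM/N$. A biased coin is met with probability at most $2c$. In both cases a small $c$ rules out the test. ∎

## 5 Significance tests

### 5.1 Main result

The vector $\mathbf S=(S_v)_{v\ne\emptyset}$ belongs to a simplex. Let $\mathcal P$ be a nonempty, closed, convex, proper subset of this simplex, and consider

$$H_0:\mathbf S\in\mathcal P\qquad\text{against}\qquad H_1:\operatorname{dist}_{\ell^1}(\mathbf S,\mathcal P)\ge r.$$

This covers the systems of equalities and inequalities between closed indices considered in [2]. Let $r_N$ be the infimum of those $r$ for which some design of cost at most $N$ admits a test with both errors at most $0.1$ on $\mathcal F_b$.

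The proper faces of the simplex are the sets $\mathcal P_{\mathcal A}=\{S_v=0\text{ for all }v\in\mathcal A\}$. The distance from $\mathbf S$ to $\mathcal P_{\mathcal A}$ is $2V_{\mathcal A}/V$. Call $\mathcal A$ *increasing* if it contains every superset of each of its members.

**Theorem 5.1.** *Fix $p\ge2$, $b\ge2^p$ and $\mathcal P$. As $N\to\infty$, the order of $r_N$ is as follows, with constants depending on $p$, $b$ and $\mathcal P$.*

| Null hypothesis | Sequential designs | Fixed designs |
|---|---|---|
| 1. $\mathcal P$ is not a face | $N^{-1/2}$ | $N^{-1/2}$ |
| 2. $\mathcal P=\mathcal P_{\mathcal A}$, with $\mathcal A$ not increasing | $(\log N)/N$ | $(\log^2N)/N$ |
| 3. $\mathcal P=\mathcal P_{\mathcal A}$, with $\mathcal A$ increasing | $1/N$ | $1/N$ |

*In case 2, the optimal rates are attained by a statistic whose law under $H_0$ is exactly $\mathrm{Bin}(n,1/(6n))$, whatever the model.*

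### 5.2 Applications: some examples

The four hypotheses tested in [2] are classified as follows.

- The hypothesis $S_1=S_2=0$ with $p=2$ belongs to case 2.
- So does $S_3=0$ with $p=3$, which is tested there on the Ishigami function.
- So does $S_1=S_{\{1,2\}}=S_{\{1,3\}}=0$ with $p=3$. Adding $S_{\{1,2,3\}}=0$, so that $Y$ does not depend on $X_1$, moves it to case 3.
- The comparison of two first-order indices, used for the aircraft model, belongs to case 1.

The pick freeze tests therefore have the optimal rate for the last problem. For the other three, their separation rate is the square root of the optimal one, up to a logarithm.

### 5.3 Proof of Theorem 5.1

**Upper bounds.** In case 1, averages of $Y(Y^u-Y^\emptyset)$ estimate each $\operatorname{Var}\mathbb E(Y\mid X_u)$ with mean square error $O(1/N)$. Möbius inversion and $V\ge1$ give an estimate $\widehat{\mathbf S}$ within $CN^{-1/2}$ of $\mathbf S$, with probability at least $0.9$. Reject $H_0$ if the distance from $\widehat{\mathbf S}$ to $\mathcal P$ exceeds $r/2$.

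In case 2, use case 1 of Theorem 3.1 with $\rho=1/n$, and reject if $B_\theta\ge2$. Under $H_0$ the count has the announced law, and the level is at most $\binom n2(6n)^{-2}\le1/72$. If $V_{\mathcal A}\ge72a^2b^2/n$, then $\mathbb EB_\theta\ge12$, and Chebyshev's inequality gives $\mathbb P(B_\theta\le1)\le12/121<0.1$. Take $n$ of order $N/\log N$ for a sequential design, or $N/\log^2N$ for a fixed one.

In case 3, let $X'$ be one independent copy of $X$. For $u\in\mathcal A$, form the mixed difference

$$D_u=\sum_{w\subset u}(-1)^{|w|}f(X'_w,X_{I_p\setminus w}).$$

Orthogonality gives $\mathbb ED_u^2=2^{|u|}\sum_{v\supset u}V_v$, an identity of Liu and Owen [25]. Under $H_0$, all these differences vanish almost surely, because $\mathcal A$ is increasing. Under $H_1$, some $u\in\mathcal A$ has $V_u\ge cr$. As $D_u$ is bounded, $\mathbb P(D_u\ne0)\ge cr$. So $C/r$ replications suffice.

**Lower bound in case 2.** Choose $u\in\mathcal A$ and $w\supset u$ with $w\notin\mathcal A$. In Lemma 4.4, the prior $\Pi_0$ gives $S_w=1$, so $H_0$ holds exactly. The prior $\Pi_1$ gives $S_u\to s$, so $H_1$ holds with $r=s$ with probability tending to one.

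As in Section 4.4, Lemma 4.5 with $t=0$ forces $N\ge c\log(1/s)/s$. For a fixed design it forces $N\ge c\log^2(1/s)/s$. These are the stated rates.

**Lower bounds in cases 1 and 3.** We use the labels and signs of Lemma 4.4, now fixed and known, on all coordinates. Let $h_v\in[0,1]$ for $v\ne\emptyset$. Let $\xi_v$ be an array indexed by $c_v$, with $\lfloor h_vG^{|v|}\rfloor$ entries equal to $1$ and the others equal to $0$. If necessary, replace one zero by a number in $(0,1)$ so that the mean square is exactly $h_v$. Shuffle the arrays uniformly and independently, and set

$$f=\sum_{v\ne\emptyset}\sigma_v\,\xi_v(c_v).$$

Then $V_v=h_v$ and $|f|\le2^p$. So $f\in\mathcal F_b$ whenever $\sum_vh_v\ge1$.

As before, we may assume that there are at most $100N$ runs. Each run involves at most one new entry of each array. By exchangeability, the observations can be simulated from $100N$ draws without replacement from each array. As $G\to\infty$, these draws converge in total variation to independent Bernoulli samples with parameters $h_v$.

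In case 3, choose $u\in\mathcal A$ and a nonempty $w\notin\mathcal A$. Take $h_w=1$, take $h_u=0$ or $h_u=c/N$, and let the other $h_v$ vanish. The first model satisfies $H_0$, and the second is at distance at least $c/N$ from $\mathcal P$. The two Bernoulli samples are within $100c$ in total variation, so $r_N\ge c/N$ for a small $c$.

In case 1, let $F$ be the smallest face containing $\mathcal P$. By convexity, $\mathcal P$ contains a point of the relative interior of $F$. Follow a segment from this point to a point of $F\setminus\mathcal P$, and let $\mathbf s$ be its last point in $\mathcal P$. Then $\mathbf s$ lies in the relative interior of $F$ and on the boundary of $\mathcal P$ within $F$.

Hence there is a unit vector $\mathbf e$ parallel to $F$ such that $\langle\mathbf e,\mathbf x-\mathbf s\rangle\le0$ for all $\mathbf x\in\mathcal P$. For small $r>0$, the point $\mathbf s+r\mathbf e$ lies in $F$, at distance at least $r$ from $\mathcal P$. Take $(h_v)=\mathbf s$ or $(h_v)=\mathbf s+r\mathbf e$. The Kullback divergence between the two Bernoulli samples is at most

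$$100N\,r^2\sum_{v:\,s_v>0}\frac{e_v^2}{s_v(1-s_v)}.$$

The sum is finite because $F$ is not a single vertex. Pinsker's inequality gives $r_N\ge cN^{-1/2}$. ∎
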